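# On the Norms Reproduced by One-Sided and Two-Sided Chebyshev Approximation

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Let $A$ be an $n\times p$ matrix and $F$ an $n\times N$ matrix. For $y\in\mathbb R^N$ put

$$r=Fy-A\alpha, \tag{1.1}$$

and consider the two problems

(i) choose $\alpha$ to minimise $\max|r_i|$ (the discrete T-problem);

(ii) choose $\alpha$, subject to $r_i\ge0$ for all $i$, to minimise $\max r_i$ (the discrete one-sided problem).

Denote the minimum deviations by $\Delta(y)$ and $\Delta^+(y)$. The continuous T-problem is obtained from (i) on replacing (1.1) by

$$r(x,\alpha)=\sum_{k=1}^N y_kf_k(x)-\sum_{i=1}^p\alpha_i\phi_i(x),\qquad 0\le x\le1. \tag{1.2}$$

Watson [1] used linear programming to give problem (ii) a theory parallel to that of problem (i). When the vector of ones lies in the range of $A$ the problems are equivalent, and $\Delta^+=2\Delta$. We ask whether, in general, the T-problem can do what the one-sided problem does with a comparable number of points.

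Say that a problem *reproduces* a norm $\|\cdot\|$ on $\mathbb R^N$ *within* $\varepsilon$ if its minimum deviation lies between $\|y\|$ and $(1+\varepsilon)\|y\|$ for every $y$. Let $n_T(\varepsilon)$ and $n^+(\varepsilon)$ be the least numbers of points with which (i) and (ii) can do this, the matrices $A$ and $F$ being at our disposal.

In Section 2 we show that the one-sided problem is much the stronger. There are norms arbitrarily close to the Euclidean norm for which $n^+(\varepsilon)=O(N\log(1/\varepsilon))$, while $n_T(\varepsilon)$ is exponential in $\sqrt N$ once $\varepsilon$ is a small multiple of $N^{-1/2}$.

Our main result is that the Euclidean norm itself behaves differently. There is an absolute constant $c$ such that, for this norm,

$$n_T(\varepsilon)\le N^c\log(1/\varepsilon),\qquad N\ge2,\quad 0<\varepsilon\le\tfrac12. \tag{1.3}$$

Equivalently, $\ell_2^N$ is $(1+\varepsilon)$-isomorphic to a quotient of a subspace of $\ell_\infty^n$ with $n\le N^c\log(1/\varepsilon)$. In Section 3 we reproduce the Euclidean norm *exactly* by a continuous T-problem whose data are quadratic splines with at most $N^c$ pieces. From the same construction we obtain (1.3) in Section 4.

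The closest earlier result is due to Ben-Tal and Nemirovski [2]. For $N\ge2$ and $0<\varepsilon\le\frac12$, they found a polytope lying between the Euclidean unit ball and its $(1+\varepsilon)$-multiple which is the projection of a polyhedron defined by $O(N\log(1/\varepsilon))$ inequalities. They also showed that this order cannot be lowered. Their polyhedron is not centrally symmetric, and the T-problem requires one that is. The survey [3] discusses approximation by projections of polytopes, and [4] treats semidefinite descriptions of the ball.

The best previous estimates for $n_T$ known to us come from two extreme cases.

- When $p=n-N$, the ball is approximated by a zonotope. Then $O(N/\varepsilon^2)$ points suffice [5, 6], and for fixed $N$ a constant times $\varepsilon^{-2(N-1)/(N+2)}$ points are necessary [7].
- When $p=0$ and $N$ is fixed, the number required has order $\varepsilon^{-(N-1)/2}$.

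Thus (1.3) replaces a power of $1/\varepsilon$ by a logarithm, while remaining polynomial in $N$. In the continuous problem with $p=0$ and $N\ge3$, exact reproduction forces space-filling data, as Donoghue [8] observed: the curve $(f_1,\dots,f_N)$ must pass through $v$ or $-v$ for every unit vector $v$.

Throughout, $|y|$ is the Euclidean norm, $\|\cdot\|_1$ and $\|\cdot\|_\infty$ have their usual meanings, and $e_1,\dots,e_N$ are the coordinate vectors. We write $t_+=\max(t,0)$, and $\mathbb E$ denotes expectation. Dependent columns of $A$ can be deleted without changing either deviation, so the rank condition of [1] is no restriction.

## 2. Linear Programming and the Two Discrete Problems

We first show that the one-sided problem can imitate any linear programming description of a norm.

**Lemma 1.** *Suppose that the unit ball of a norm is*

$$\{y:\ Gy+H\beta\le g\ \text{ for some }\beta\},$$

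*where the system has $k$ inequalities. Then a one-sided problem with $k+1$ points reproduces the norm exactly.*

*Proof.* Take $\alpha=(t,\beta)$. Let the residuals be $t$ and the $k$ components of $\theta(tg-Gy-H\beta)$, where $\theta>0$ is to be chosen.

Suppose that all the residuals are non-negative. If $t>0$, then $y/t$ lies in the unit ball. If $t=0$, then $y$ is a direction of recession of the ball, so $y=0$. In either case the largest residual is at least $t\ge\|y\|$.

The ball is a polytope. Choosing one $\beta$ for each vertex and taking convex combinations, we find a bounded choice of $\beta$ for all $y$ of norm 1. For small enough $\theta$, this choice and $t=1$ put all the residuals in $[0,1]$. The result follows by homogeneity. ∎

Applying Lemma 1 to the $2n$ inequalities $-1\le r_i\le1$ gives

$$n^+(\varepsilon)\le 2n_T(\varepsilon)+1$$

for every norm. Conversely, each of the problems (i) and (ii) describes the set where its deviation is at most 1 by $2n$ inequalities. If $K$ is the polytope of [2], we may apply Lemma 1 to a multiple of $K\cap(-K)$. It follows that, for the Euclidean norm, $n^+(\varepsilon)$ has the exact order $N\log(1/\varepsilon)$, and $n_T(\varepsilon)$ has at least this order.

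The next result rests on a standard argument with random signs, and we claim no novelty for it.

**Lemma 2.** *For the norm $\|y\|_1$ we have $n^+(0)\le2N+2$ and*

$$n_T(\varepsilon)\ge\tfrac12\exp\bigl(N/(2(1+\varepsilon)^2)\bigr).$$

*Proof.* For the first statement, apply Lemma 1 to the system $\pm y_i\le\beta_i$, $\sum\beta_i\le1$.

For the second, let $r^i$ be an optimal residual for $e_i$, so that $\|r^i\|_\infty\le1+\varepsilon$. For each $s\in\{-1,1\}^N$, the vector $\sum s_ir^i$ is a residual for $s$, and so has a component of modulus at least $N$. For random $s$, Hoeffding's inequality shows that a given component is as large as this with probability at most $2\exp(-N/(2(1+\varepsilon)^2))$. ∎

This argument depends on the norm being far from Euclidean. At higher accuracy, the two problems separate even for nearly Euclidean norms.

**Theorem 1.** *Let $0<\eta\le1$, and for $y=(y_0,y')\in\mathbb R\times\mathbb R^N$ define*

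$$\|y\|=\max\Bigl\{\frac{|y|}{\sqrt{1+\eta}},\ \ |y_0|+\sqrt{\frac{\eta}{N}}\,\|y'\|_1\Bigr\}.$$

*Then $(1+\eta)^{-1/2}|y|\le\|y\|\le(1+\eta)^{1/2}|y|$, and*

(i) *$n^+(\varepsilon)=O(N\log(1/\varepsilon))$ for $0<\varepsilon\le\frac12$, with an absolute constant;*

(ii) *$n_T(\varepsilon)\ge\frac12\exp(\eta\sqrt N/30)$ for $\varepsilon\le\eta/(2\sqrt N)$.*

*Proof.* The bounds on $\|y\|$ follow from the Cauchy–Schwarz inequality. Statement (i) follows from Lemma 1, using [2] for the first term of the maximum and $2N+2$ inequalities for the second.

For (ii), put $\gamma=\eta/\sqrt N$ and $y^{i,\pm}=(1,\pm\sqrt\eta\,e_i)$, so that $\|y^{i,\pm}\|=1+\gamma$. Suppose that a T-problem with $n$ points reproduces the norm within $\varepsilon\le\gamma/2$. Let $r^{i,\pm}$ be optimal residuals for these vectors. Their components have modulus at most

$$(1+\varepsilon)(1+\gamma)\le h:=1+2\gamma\le3.$$

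For $s\in\{-1,1\}^N$, the vector

$$\sum_i\bigl(2y^{i,s_i}-y^{i,-s_i}\bigr)=(N,\,3\sqrt\eta\,s)$$

has norm at least $N(1+3\gamma)$. Hence there are an index $j$ and a sign $\tau$ with

$$\tau\sum_i\bigl(2r_j^{i,s_i}-r_j^{i,-s_i}\bigr)\ge N(1+3\gamma).$$

Set $d_{j\tau}^{i,\pm}=h-\tau r_j^{i,\pm}\in[0,6]$. The last inequality says that $\sum_i(d_{j\tau}^{i,-s_i}-2d_{j\tau}^{i,s_i})\ge N\gamma$. Consequently, for every $s$,

$$e^{N\gamma/30}\le\sum_{j,\tau}\ \prod_i\exp\Bigl(\frac{d_{j\tau}^{i,-s_i}-2d_{j\tau}^{i,s_i}}{30}\Bigr). \tag{2.1}$$

Now $e^x\le1+x+x^2$ for $x\le1$. So for $a,b\in[0,6]$,

$$e^{(a-2b)/30}+e^{(b-2a)/30}\le2-\frac{a+b}{30}+\frac{5(a^2+b^2)}{900}\le2.$$

On averaging (2.1) over $s$, each of the $2n$ products therefore contributes at most 1. This proves (ii). ∎

## 3. The Euclidean Norm and the Continuous T-Problem

Theorem 1 shows that (1.3) cannot follow from a general conversion of one-sided problems into T-problems. We use instead a direct construction, based on the following criterion. It is the symmetric form of the factorisation principle of Yannakakis [9], in the probabilistic interpretation of [10].

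**Lemma 3.** *Let $X$ be a finite set or an interval, and let $W$ be a finite-dimensional subspace of $C(X)$. Suppose that for all unit vectors $u,v\in\mathbb R^N$ we are given $g_u\in W$ and a probability measure $\mu_v$ on $X$ such that*

$$\|g_u\|_\infty\le1+\varepsilon,\qquad\int g_u\,d\mu_v=u\cdot v.$$

*Then a T-problem on $X$, with all its data in $W$, reproduces the Euclidean norm within $\varepsilon$.*

*Proof.* Let $W_0$ be the span of the $g_u$. For $g=\sum c_ig_{u_i}$, put $\pi g=\sum c_iu_i$. Since $v\cdot\pi g=\int g\,d\mu_v$ for every unit $v$, the linear map $\pi:W_0\to\mathbb R^N$ is well defined, and $|\pi g|\le\|g\|_\infty$.

Take $f_k=g_{e_k}$, and let the $\phi_i$ be a basis of the kernel of $\pi$. The residuals for $y$ are exactly those $g\in W_0$ with $\pi g=y$. Each has norm at least $|y|$. For $y\ne0$, the residual $|y|\,g_{y/|y|}$ has norm at most $(1+\varepsilon)|y|$. ∎

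We thus need a random message, depending only on $v$, from which someone who knows $u$ can form an unbiased estimate of $u\cdot v$ that never leaves $[-1,1]$. Regev and Toner [11] solve a related problem exactly, but with an unlimited source of shared randomness. Here every random choice must be counted as part of the message.

For the rest of this section, until Theorem 2, $N$ is a sufficiently large power of 2; in particular $N\ge2500$. Let $m$ be the least power of 2 with $m\ge C_0\log N$, where $C_0$ is an absolute constant fixed below. Divide $\{1,\dots,N\}$ into $N/m$ *blocks* of $m$ indices. For a block $B$, write

$$\rho_B(a)=\Bigl(\frac1m\sum_{l\in B}a_l^2\Bigr)^{1/2}.$$

We say that an orthogonal matrix $R$ *spreads* $x$ if

$$0.9\le\rho_B(\sqrt N\,Rx)\le1.1\qquad\text{for every block }B.$$

Spreading vectors by several rotations is a familiar device in the theory of embeddings; see, for example, [12].

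**Lemma 4.** *There are orthogonal matrices $R_1,\dots,R_K$, with $K=4N^3$, such that every $x$ with $0.99\le|x|\le1.01$ is spread by all but at most $N-1$ of them.*

*Proof.* Let $x$ be a fixed unit vector and $R$ a uniformly distributed orthogonal matrix. The concentration inequality for random projections [13, Lemma 2.2] gives

$$\Pr\bigl(|\rho_B(\sqrt NRx)-1|>0.05\bigr)\le2e^{-c_0m},$$

with an absolute constant $c_0>0$. Say that $R$ *fails* at $x$ if this event occurs for some block. With $C_0=9/c_0$, the probability of failure is at most $2N\cdot N^{-9}\le1/(KN^2)$.

Choose the $R_k$ independently. The probability that at least $N$ of them fail at $x$ is at most $K^N(KN^2)^{-N}=N^{-2N}$. The unit sphere has a net of radius $1/(100\sqrt N)$ with at most $(300\sqrt N)^N<N^{2N}$ points. We may therefore fix the matrices so that fewer than $N$ of them fail at each point of the net.

Moving from a unit vector to a nearest point of the net changes $\rho_B(\sqrt NR_kx)$ by at most $0.01$. Thus, for each unit vector, all but at most $N-1$ of the matrices give values in $[0.94,1.06]$ on every block. Multiplication by a number in $[0.99,1.01]$ leaves these values in $[0.9,1.1]$. ∎

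Next we separate a squared difference into a part which survives rounding and a small remainder. The folding used here and in Lemma 7 is adapted from [2]. Put $\delta=1/20$ and

$$z(t)=\operatorname{dist}(t,2\delta\mathbb Z),\qquad D(s,t)=(z(s)-z(t))^2,\qquad Q^\pm(s,t)=\tfrac14\bigl((s\pm t)^2-D(s,t)\bigr).$$

By the *random rounding* of $t$ we mean the random variable $\tilde t$ with mean $t$ whose values are the endpoints of an interval $[l\delta,(l+1)\delta]$, $l\in\mathbb Z$, containing $t$.

**Lemma 5.** *We have $0\le D\le\delta^2$, $Q^\pm\ge0$, and $\mathbb E\,Q^\pm(s,\tilde t)=Q^\pm(s,t)$.*

*Proof.* The function $z$ is even, takes values in $[0,\delta]$, and has Lipschitz constant 1. This gives the inequalities. On each interval $[l\delta,(l+1)\delta]$ it is affine with slope $\pm1$. The terms in $t^2$ in $Q^\pm(s,t)$ therefore cancel, and $Q^\pm$ is affine in $t$ on that interval. ∎

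The following lemma is the main step.

**Lemma 6.** *There is a set $M$ of at most $N^{C_1}$ labels, where $C_1$ is absolute, together with the following data:*

(i) *for each unit $u$ and each $\lambda\in M$, a number $\xi_{u\lambda}\in[0,1]$ and an affine function $G_{u\lambda}$ with $|G_{u\lambda}(Z)|\le1$ for $0\le Z\le2$;*

(ii) *for each unit $v$, a probability distribution on $M$ and numbers $\zeta_{v\lambda}\in[0,1]$.*

*If $\lambda$ has the distribution belonging to $v$, then for every unit $u$,*

$$\mathbb E\,G_{u\lambda}\bigl((\xi_{u\lambda}-\zeta_{v\lambda})^2\bigr)=u\cdot v. \tag{3.1}$$

*Proof.* Divide the matrices of Lemma 4 into $N$ *groups* of $4N^2$ matrices each, and put

$$\kappa=\frac1{2\sqrt N}\le0.01,\qquad\Lambda=1-\frac1{4N}.$$

*The labels.* A label is a list

$$\lambda=(e,\,k,\,B_1,w^1,\,B_2,w^2,\,j,\,\omega).$$

Here $e$ is one of the $2N$ vectors $\pm e_i$, $1\le k\le K$, $1\le j\le N$, and $\omega\in\{0,1\}$. For $i=1,2$, $B_i$ is a block and $w^i\in(\delta\mathbb Z)^{B_i}$ satisfies $0.85\le\rho_{B_i}(w^i)\le1.15$.

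The integer vector $w^i/\delta$ has $\ell_1$ norm at most $23m$. So for a given block there are at most $2^m\binom{24m}{m}\le2^{25m}$ choices of $w^i$. Since $m<2C_0\log N$,

$$|M|\le2N\cdot4N^3\cdot(N2^{25m})^2\cdot2N\le N^{C_1}.$$

*The distribution belonging to $v$.* Fix $e$ with $v\cdot e\ge N^{-1/2}$, and put $v'=v-\kappa e$. By Lemma 4, there is a group all of whose members spread $v'$. Fix such a group, choose $k$ uniformly from it, and let $b=\sqrt NR_kv'$. Given $k$, make the following choices independently.

1. For each of $i=1,2$, choose $B_i$ uniformly, and obtain $w^i$ by randomly rounding the components $b_l$, $l\in B_i$.
2. Choose $j$ uniformly.
3. Take $\omega=1$ with probability $v\cdot e-N^{-1/2}$, and $\omega=0$ otherwise.

Rounding changes $\rho_{B_i}$ by at most $\delta$, so the result is a label. Put $\zeta_{v\lambda}=z(b_j)/\delta$. For labels which cannot occur, put $\zeta_{v\lambda}=0$.

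*The function belonging to $u$.* Let $\lambda$ be any label. Take $\sigma=1$ if $u\cdot e\ge0$ and $\sigma=-1$ otherwise, and put

$$u'=\sigma u-\kappa e,\qquad a=\sqrt NR_ku',\qquad\xi_{u\lambda}=z(a_j)/\delta.$$

Let $\beta$ be the proportion of matrices in the group of $R_k$ which do not spread $u'$. By Lemma 4, $\beta<1/(4N)$, and hence

$$\Lambda<1-\beta. \tag{3.2}$$

If $R_k$ does not spread $u'$, let $G_{u\lambda}$ be the constant $\sigma$. Otherwise define, for $i=1,2$,

$$q_i=\frac1m\sum_{l\in B_i}Q^-(a_l,w^i_l),\qquad T_i=\frac1m\sum_{l\in B_i}(Q^-+Q^+)(a_l,w^i_l).$$

Define also the following affine functions of $Z$:

$$d=\tfrac14\delta^2Z,\qquad T_0=2d+\kappa\,\sigma u\cdot e+\kappa\omega,$$

$$H=d+\frac{\Lambda-T_0+T_1-T_2}{2}\,\frac{q_1}{T_1}+\frac{\Lambda-T_0+T_2-T_1}{2}\,\frac{q_2}{T_2}, \tag{3.3}$$

$$G_{u\lambda}=\sigma\Bigl(1-\frac{2H}{1-\beta}\Bigr).$$

*The bound.* Suppose that $R_k$ spreads $u'$. By Lemma 5, $0\le q_i\le T_i$. Also

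$$T_i=\frac12\Bigl(\rho_{B_i}(a)^2+\rho_{B_i}(w^i)^2-\frac1m\sum_{l\in B_i}D(a_l,w_l^i)\Bigr),$$

so that $0.76\le T_i\le1.27$. For $0\le Z\le2$ we have

$$0\le d\le T_0\le\delta^2+2\kappa<0.03.$$

Since $\Lambda>0.99$, the coefficients of $q_1/T_1$ and $q_2/T_2$ in (3.3) are positive. Their sum is $\Lambda-T_0$. Therefore

$$0\le H\le d+\Lambda-T_0\le\Lambda,$$

and (3.2) gives $|G_{u\lambda}|\le1$. This proves (i).

*The mean.* Let $\lambda$ have the distribution belonging to $v$, and put $Z=(\xi_{u\lambda}-\zeta_{v\lambda})^2$. Then $d=\frac14D(a_j,b_j)$. Condition on a value of $k$ for which $R_k$ spreads $u'$. By Lemma 5 and the orthogonality of $R_k$, for $i=1,2$,

$$\mathbb E(q_i+d)=\tfrac14|u'-v'|^2=\tfrac12(1-\sigma u\cdot v), \tag{3.4}$$

$$\mathbb E(T_i+2d)=\tfrac12\bigl(|u'|^2+|v'|^2\bigr)=1+\kappa^2-\kappa\,\sigma u\cdot e-\kappa\,v\cdot e.$$

Since $\mathbb E\,\omega=v\cdot e-N^{-1/2}$, the second equation gives

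$$\mathbb E(T_0+T_i)=1+\kappa^2-\kappa N^{-1/2}=\Lambda. \tag{3.5}$$

Now rewrite (3.3) as

$$H=d+\frac{q_1+q_2}2+(\Lambda-T_0-T_2)\frac{q_1}{2T_1}+(\Lambda-T_0-T_1)\frac{q_2}{2T_2}.$$

In each of the last two terms, the two factors are independent, and the first has mean zero by (3.5). Thus (3.4) gives $\mathbb EH=\frac12(1-\sigma u\cdot v)$.

The quantities $e$, $\sigma$ and $\beta$ are determined by $u$ and $v$, and $R_k$ spreads $u'$ with probability exactly $1-\beta$. Averaging over $k$, we obtain

$$\mathbb E\,G_{u\lambda}=\beta\sigma+(1-\beta)\,\sigma\Bigl(1-\frac{1-\sigma u\cdot v}{1-\beta}\Bigr)=u\cdot v.\qquad∎$$

*Remark.* A single block would give the unbiased estimate $q_1+d$, but this can exceed 1. In (3.3) each block serves as a control variate for the other, which removes the excess without introducing bias. The shift by $\kappa e$ lowers the upper bound from 1 to $\Lambda$, and this margin pays for discarding the rotations which do not spread $u'$.

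**Theorem 2.** *There is an absolute constant $c$ with the following property. For every $N\ge2$ there are continuous functions $f_1,\dots,f_N,\phi_1,\dots,\phi_p$ on $[0,1]$, with $p\le N^c$, which are polynomials of degree at most 2 on each interval of a common partition into at most $N^c$ intervals, and which satisfy*

$$\min_\alpha\ \max_{0\le x\le1}\ \Bigl|\sum_ky_kf_k(x)-\sum_i\alpha_i\phi_i(x)\Bigr|=|y|\qquad\text{for all }y\in\mathbb R^N.$$

*Proof.* Suppose first that $N$ is a sufficiently large power of 2. Choose disjoint closed intervals $I_\lambda\subset[0,1]$, $\lambda\in M$, whose union contains 0 and 1. Parametrise each of them affinely by $t\in[0,1]$. On $I_\lambda$ put

$$g_u=G_{u\lambda}\bigl((\xi_{u\lambda}-t)^2\bigr),$$

and extend $g_u$ linearly across the gaps. Then $\|g_u\|_\infty\le1$, and $g_u$ belongs to the space $W$ of continuous piecewise quadratics on a fixed partition into $2|M|-1$ intervals. This space has dimension less than $4|M|$.

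Let $\mu_v$ place the probability of the label $\lambda$ at the point of $I_\lambda$ with parameter $\zeta_{v\lambda}$. By (3.1), Lemma 3 applies with $\varepsilon=0$.

For general $N\ge2$, use the least admissible power of 2 which is at least $N$, and restrict $y$ to the first $N$ coordinates. This only increases the constant $c$. ∎

## 4. The Euclidean Norm and the Discrete T-Problem

Replacing each $I_\lambda$ by a uniform grid would again cost a power of $1/\varepsilon$. However, the continuous parameter enters (3.1) only through a single squared difference, on which $G_{u\lambda}$ depends affinely. It is therefore enough to estimate that square.

**Lemma 7.** *For each integer $L\ge1$ there are a set $S$ of $3L+4$ elements, a function $\psi:[0,1]\times S\to[-2^{-L},2]$, and for each $\zeta\in[0,1]$ a probability distribution on $S$, such that*

$$\mathbb E\,\psi(\xi,\cdot)=(\xi-\zeta)^2\qquad\text{for all }\xi\in[0,1].$$

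*Proof.* Put $\xi_0=\xi$, $\xi_l'=2\xi_l-1$ and $\xi_{l+1}=|\xi_l'|$. Define $\zeta_l$ and $\zeta_l'$ in the same way. Then

$$(\xi_l-\zeta_l)^2=(-\xi_l'\zeta_l')_++\tfrac14(\xi_{l+1}-\zeta_{l+1})^2,$$

and so

$$(\xi-\zeta)^2=\sum_{l=0}^{L-1}4^{-l}(-\xi_l'\zeta_l')_++4^{-L}(\xi_L-\zeta_L)^2. \tag{4.1}$$

Choose a level $l<L$ with probability $2^{-l-1}$, and the level $L$ with the remaining probability $2^{-L}$.

At a level $l<L$, let $\tau=\operatorname{sgn}\zeta_l'$ with probability $|\zeta_l'|$, and $\tau=0$ otherwise. The element of $S$ is $(l,\tau)$, and

$$\psi=2^{1-l}(-\xi_l'\tau)_+.$$

At level $L$, let $\tau_1,\tau_2\in\{0,1\}$ be independent with mean $\zeta_L$. The element of $S$ is $(L,\tau_1,\tau_2)$, and

$$\psi=2^{-L}(\xi_L-\tau_1)(\xi_L-\tau_2).$$

All these values lie in $[-2^{-L},2]$. The contribution of each level to the mean is the corresponding term of (4.1). ∎

**Theorem 3.** *There is an absolute constant $c$ such that, for every $N\ge2$ and $0<\varepsilon\le\frac12$, there is a discrete T-problem with at most $N^c\log(1/\varepsilon)$ points for which*

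$$|y|\le\Delta(y)\le(1+\varepsilon)|y|\qquad\text{for all }y\in\mathbb R^N.$$

*Proof.* As in Theorem 2, we may suppose that $N$ is a sufficiently large power of 2. Take $L=\lceil\log_2(1/\varepsilon)\rceil$ and $X=M\times S$, and put

$$g_u(\lambda,s)=G_{u\lambda}\bigl(\psi(\xi_{u\lambda},s)\bigr).$$

An affine function bounded in modulus by 1 on $[0,2]$ has slope of modulus at most 1. Hence $\|g_u\|_\infty\le1+2^{-L}\le1+\varepsilon$.

To define $\mu_v$, choose $\lambda$ as in Lemma 6, and then choose $s$ from the distribution of Lemma 7 belonging to $\zeta_{v\lambda}$. Since $G_{u\lambda}$ is affine, Lemma 7 and (3.1) give $\int g_u\,d\mu_v=u\cdot v$. Lemma 3 now applies, and the number of points is $|M|(3L+4)$. ∎

**Corollary.** *Let $F$ and $A$ be the matrices of Theorem 3. For any matrix $A_0$ with $N$ rows and any $y\in\mathbb R^N$, let $(\gamma,\alpha)$ solve the T-problem with residual $Fy-FA_0\gamma-A\alpha$. Then $|y-A_0\gamma|$ is at most $1+\varepsilon$ times the least-squares minimum.*

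*Proof.* The vector $\gamma$ minimises $\Delta(y-A_0\gamma)$, which lies between $|y-A_0\gamma|$ and $(1+\varepsilon)|y-A_0\gamma|$. ∎

By the lower bound of [2], the dependence on $\varepsilon$ in Theorem 3 is best possible for each fixed $N\ge2$. For the Euclidean norm, $n_T(\varepsilon)$ and $n^+(\varepsilon)$ therefore differ by at most a power of $N$, uniformly for $0<\varepsilon\le\frac12$. Theorem 1 shows that this fails for norms arbitrarily close to it.

The exponent $c$ given by our proof is large, and the rotations of Lemma 4 are not explicit. We do not know whether the T-problem can attain the order $N\log(1/\varepsilon)$ of the one-sided problem.
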